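\documentclass[11pt,a4paper]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{a4wide}
\usepackage{enumitem}

\newcommand{\UP}{\blacktriangle}
\newcommand{\DOWN}{\blacktriangledown}
\newcommand{\Up}{\vartriangle}
\newcommand{\Down}{\triangledown}
\newcommand{\RS}{\mathrm{RS}}
\newcommand{\DM}{\mathrm{DM(RS)}}
\newcommand{\DMof}[1]{\mathrm{DM}(\mathrm{RS}(#1))}
\newcommand{\J}[1]{\{#1\}^{\UP}}
\newcommand{\pr}[2]{\langle #1,#2\rangle}
\newcommand{\Si}{\mathcal{S}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Fin}{Fin}
\DeclareMathOperator{\Rel}{Rel}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
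\newtheorem{remark}[theorem]{Remark}

\setlist[enumerate]{topsep=2pt, itemsep=1pt}
\numberwithin{equation}{section}

\begin{document}

\title[Limits of characterising algebras of rough sets]{The limits of characterising Kleene and Stone algebras of rough sets induced by reflexive relations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask which algebraic properties of the completion DM(RS) of rough sets can be characterised by conditions on the inducing reflexive relation, when infinite universes are allowed. We prove that being a Kleene algebra and being a Stone algebra cannot: no sentence of first-order logic, or even of $\mathcal{L}_{\infty\infty}$, defines the corresponding relations, and on a countably infinite universe they form a complete coanalytic set. The same holds for every identity of lattices with involution that is true in the three-element chain and false in some DM(RS). A finitely generated variety of pseudocomplemented Kleene algebras has a first-order characterisation if it omits the five-element chain, and not even an infinitary one otherwise. We also characterise regularity without assuming complete distributivity or spatiality, and show that DM(RS) equals RS whenever it is distributive.
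\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A recurring task in rough set theory is to translate an algebraic property of rough sets into a condition on the underlying relation. In this paper, we study when such a translation exists for Kleene algebras, Stone algebras and related structures.

In the approach of Z.~Pawlak \cite{Pawlak}, a subset of a universe $U$ is observed through an equivalence relation. His definitions make sense for any binary relation $R$ on $U$. With $R(x):=\{y\in U\mid x\,R\,y\}$, the \emph{lower} and \emph{upper approximations} of $X\subseteq U$ are
\[
X^\DOWN:=\{x\in U\mid R(x)\subseteq X\}\quad\text{and}\quad X^\UP:=\{x\in U\mid R(x)\cap X\neq\emptyset\}.
\]
The pairs $(X^\DOWN,X^\UP)$ are the \emph{rough sets}. Under inclusion in both coordinates they form an ordered set $\RS$.

For an equivalence, J.~Pomyka{\l}a and J.A.~Pomyka{\l}a \cite{PP} showed that $\RS$ is a Stone algebra, and S.D.~Comer \cite{Comer} that it is a regular double Stone algebra. Quasiorders give Nelson algebras \cite{JR11,JRV}, and tolerances induced by irredundant coverings give regular pseudocomplemented Kleene algebras \cite{JR14,JR18}. In general, $\RS$ need not be a lattice. D.~Umadevi \cite{Umadevi} described its Dedekind--MacNeille completion $\DM$, which for reflexive $R$ is a pseudo-Kleene algebra \cite{JR23}.

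J.~J\"arvinen and S.~Radeleczki then turned to the converse problem of finding all reflexive relations for which $\DM$ is an algebra of a given kind. They treated Nelson algebras in \cite{JR25}, and regular pseudocomplemented Kleene algebras, Stone algebras and regular double Stone algebras in \cite{JR26}. Their answers can be written as first-order conditions on $R$. All of them concern the case in which $\DM$ is completely distributive and spatial. This restriction is no part of the definition of any of these algebras, and one would like to have characterisations without it.

We show that for Kleene and Stone algebras no such characterisation exists. We allow as a condition any sentence of $\mathcal{L}_{\infty\infty}$, the extension of first-order logic by conjunctions, disjunctions and blocks of quantifiers of arbitrary infinite length. For each infinite cardinal $\kappa$, we construct two reflexive relations that agree on all sentences whose quantifier blocks have length less than $\kappa$. The rough sets of the first form a Stone algebra. Those of the second contain a copy of every lattice with at most $\kappa$ elements. On a countably infinite universe, the relations giving Kleene algebras, or Stone algebras, form a complete coanalytic set, and hence not a Borel set. These results depend on infinite universes, because a finite distributive lattice is completely distributive and spatial.

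The construction yields two classifications. First, a set of identities in $\vee,\wedge,{\sim},0,1$ has a characterisation only in trivial cases: either every reflexive relation satisfies it, or no relation other than equality does (Theorem~\ref{thm:identities}). Secondly, when the pseudocomplement is added, nontrivial characterisations appear, and a single algebra marks their boundary among finitely generated varieties. A finitely generated variety of pseudocomplemented Kleene algebras has a first-order characterisation if it omits the five-element chain. No variety of pseudocomplemented Kleene algebras containing this chain has even an infinitary one (Theorem~\ref{thm:dichotomy}).

We obtain two further positive results. Regularity has a first-order characterisation among all reflexive relations (Theorem~\ref{thm:regular}). Moreover, a distributive $\DM$ always equals $\RS$ (Theorem~\ref{thm:complete}). Thus the Nelson, Kleene and Stone algebras found in \cite{JR25,JR26} consist entirely of rough sets.

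The closest earlier work outside rough set theory concerns concept lattices. M.~Ern\'e \cite{Erne} gave first-order conditions on a context for its concept lattice to be a frame, completely distributive, or superalgebraic, whereas his condition for distributivity is not first-order. Corollary~\ref{cor:lattices} shows that it cannot be replaced even by an infinitary one. J.~Harding \cite{Harding} embedded every lattice in the Dedekind--MacNeille completion of a distributive lattice. R.~Goldblatt proved that orthomodularity is not a first-order property of orthogonality relations \cite{Gold84}, and related ultrapowers of contexts to Dedekind--MacNeille completions \cite{Gold18}. These results suggest an obstruction at the first-order level. Ultrapowers do not preserve infinitary sentences, and our construction uses none of them.

\section{Rough approximations and rough sets}\label{sec:prelim}

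Throughout, universes are nonempty and $R$ is a reflexive relation on $U$. We write $X^c$ for $U\setminus X$, and $X^\Down$, $X^\Up$ for the approximations determined by the inverse of $R$. Thus
\[
\J{x}=\{y\mid y\,R\,x\},\qquad X^\UP=\bigcup_{x\in X}\J{x},\qquad X^\Down=\{x\mid \J{x}\subseteq X\},\qquad X^\Up=X^{c\Down c}.
\]
The family $L=L(R):=\{X^\UP\mid X\subseteq U\}$, denoted by $\wp(U)^\UP$ in \cite{JR25,JR26}, is a complete lattice. Its joins are unions, and $B\wedge C=(B\cap C)^{\Down\UP}$. For $B,C\in L$,
\begin{equation}\label{eq:basic}
B=B^{\Down\UP}\quad\text{and}\quad (B\wedge C)^\Down=B^\Down\cap C^\Down.
\end{equation}
In particular, $B\wedge C\ne\emptyset$ if and only if some $\J{z}$ is included in both $B$ and $C$. We write $x\sqsubseteq y$ for $\J{x}\subseteq\J{y}$. Points $x$ and $y$ \emph{overlap} if $z\sqsubseteq x$ and $z\sqsubseteq y$ for some $z$. Both notions are first-order definable from $R$.

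A point $s$ is a \emph{singleton} if $R(s)=\{s\}$. Let $\Si$ be the set of singletons, and put $N:=\Si^c$. A singleton $s$ belongs to $\J{x}$ only when $x=s$. This gives the following facts.
\begin{enumerate}[label={\rm (S\arabic*)}]
\item If $s\in\Si$ and $B\in L$, then $s\in B$ if and only if $\J{s}\subseteq B$.
\item If $s\in\Si$ and $s\sqsubseteq x$, then $s=x$.
\item If $N\subseteq E\subseteq U$, then $E\in L$ and $E^\Down=E$.
\end{enumerate}

By \cite{Umadevi}, $\DM$ consists of the pairs $(A,B)$ such that $A^c,B\in L$, $A^{\Up\UP}\subseteq B$ and $A\cap\Si=B\cap\Si$. Joins and meets are computed coordinatewise in the lattices of lower and upper approximations, and the negation is ${\sim}(A,B)=(B^c,A^c)$. It is convenient to use the symmetric notation $\pr{B}{C}:=(C^c,B)$. Since $A^{\Up\UP}\subseteq B$ is equivalent to $A^\Up\subseteq B^\Down$, we have
\begin{equation}\label{eq:DM}
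\DM=\{\pr{B}{C}\mid B,C\in L,\ B^\Down\cup C^\Down=U,\ B\cap C\cap\Si=\emptyset\}.
\end{equation}
The rough set of $X$ is $\pr{X^\UP}{X^{c\UP}}$. The bounds are $0=\pr{\emptyset}{U}$ and $1=\pr{U}{\emptyset}$, and
\begin{gather*}
\pr{B}{C}\vee\pr{B'}{C'}=\pr{B\cup B'}{C\wedge C'},\qquad
\pr{B}{C}\wedge\pr{B'}{C'}=\pr{B\wedge B'}{C\cup C'},\\
{\sim}\pr{B}{C}=\pr{C}{B}.
\end{gather*}
Coordinates will always refer to this notation. The only element with first coordinate $\emptyset$ is $0$. If the relation needs to be shown, we write $\RS(R)$.

For $B\in L$, put
\[
B^\dagger:=\bigcup\{\J{x}\mid \J{x}\nsubseteq B\}.
\]
By \eqref{eq:DM}, $\pr{B}{B^\dagger}$ is the greatest element of $\DM$ whose first coordinate is included in $B$. So $L$ is a homomorphic image of the lattice $\DM$, which is in turn a sublattice of the product of $L$ and its dual. Hence $\DM$ is distributive if and only if $L$ is.

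A \emph{Kleene algebra} is a bounded distributive lattice with an order-reversing involution $\sim$ such that $x\wedge{\sim}x\le y\vee{\sim}y$. This inequality always holds in $\DM$ \cite[Lemma~2.1]{JR23}, so $\DM$ is a Kleene algebra exactly when it is distributive. We denote by $\mathbf{n}$ the $n$-element chain with its order-reversing involution. By J.A.~Kalman \cite{Kalman}, every Kleene algebra embeds in a power of $\mathbf{3}$.

\section{Distributivity}\label{sec:distr}

In this section, we show that the completion adds nothing in the distributive case. Case (b) of the next lemma is a form of A.H.~Stone's theorem on cofinal subsets \cite{Stone}, which was applied to rough sets of quasiorders in \cite{JRV}.

\begin{lemma}\label{lem:colour}
Let $\to$ be an irreflexive relation on a set $Z$. Suppose that
\begin{enumerate}[label={\rm (\alph*)}]
\item every point has either no successors or infinitely many, or
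\item the reflexive closure of $\to$ is transitive.
\end{enumerate}
Then every two-colouring of the points without successors extends to a two-colouring of $Z$ in which each other point has a successor of the opposite colour.
\end{lemma}

\begin{proof}
By Zorn's lemma, there is a maximal partial extension in which every coloured point with successors has one of the opposite colour. By maximality, all successors of an uncoloured point are uncoloured. Suppose that an uncoloured point exists. Following successors, we find among the uncoloured points an infinite path without repetitions or, in case (b), possibly two points that are successors of each other. Colouring these points alternately contradicts maximality.
\end{proof}

\begin{theorem}\label{thm:complete}
Let $R$ be a reflexive relation. If $\DM$ is distributive, then $\RS=\DM$.
\end{theorem}

\begin{proof}
Let $\pr{B}{C}\in\DM$. The sets $X_0:=C^{\Down c}$, $Y_0:=B^{\Down c}$ and $D:=B^\Down\cap C^\Down$ partition $U$. The set $D$ is downward closed under $\sqsubseteq$ and contains no singletons. We extend $X_0$ and $Y_0$ to complementary sets $X$ and $Y$. Call $x\in D$ \emph{covered} if $\J{x}\subseteq X^\UP\cap Y^\UP$. If all points of $D$ are covered, then $X^\UP=(X_0\cup D)^\UP=B$ and $Y^\UP=(Y_0\cup D)^\UP=C$, so $\pr{B}{C}$ is the rough set of $X$.

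Let $D'$ be the set of those $x\in D$ such that $x\sqsubseteq y$ for some $y\in D\setminus\{x\}$, and put $H:=D'^{\,\UP}$. By Lemma~\ref{lem:colour}(b), however the points of $D\setminus D'$ are placed, we can place those of $D'$ so that all of them are covered. Then $H\subseteq X^\UP\cap Y^\UP$. It remains to place the points $x\in D\setminus D'$.

If $\J{x}\subseteq X_0^\UP$, put $x$ in $Y$. Otherwise, if $\J{x}\subseteq Y_0^\UP$ or $\J{x}\subseteq H$, put $x$ in $X$. These points are covered. Let $T$ be the set of the remaining points of $D\setminus D'$, and put
\[
G:=T^{c\UP}=X_0^\UP\cup Y_0^\UP\cup H.
\]
For $x\in T$, every member of $L$ strictly below $\J{x}$ is included in $H$, while $\J{x}$ is not. So $\J{x}$ is join-irreducible, and by distributivity it is join-prime. In particular, $\J{x}\nsubseteq G$.

Let $u\notin G$. Then $u\in R(u)\subseteq T$. We claim that $R(u)$ is infinite. The set $\J{u}$ is not included in $R(u)^{c\UP}$, which omits $u$. As $u\notin D'$, it is not included in $\J{y}$ for any $y\in R(u)\setminus\{u\}$ either. If $R(u)$ were finite, primeness would give $\J{u}\nsubseteq\{u\}^{c\UP}$. Then $R(v)=\{u\}$ for some $v$. By reflexivity, $v=u$ would be a singleton in $D$, a contradiction.

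Apply Lemma~\ref{lem:colour}(a) to $T$, with $u\to y$ if $u\notin G$ and $y\in R(u)\setminus\{u\}$. It divides $T$ between $X$ and $Y$ so that $R(u)$ meets both sets whenever $u\notin G$. Thus $U=G\cup X^\UP=G\cup Y^\UP$. By primeness, every point of $T$ is covered.
\end{proof}

\section{Pseudocomplements and regularity}\label{sec:regular}

The \emph{pseudocomplement} $a^*$ of a lattice element $a$ is the largest element whose meet with $a$ is $0$. A \emph{Stone algebra} is a distributive pseudocomplemented lattice satisfying the \emph{Stone identity} $a^*\vee a^{**}=1$. We consider two conditions on $R$, of which the second comes from \cite{JR26}.
\begin{enumerate}[leftmargin=3.5em]
\item[(Pc)] For every $x$ there is $u\in\J{x}$ such that all points of $R(u)$ overlap $x$.
\item[(St1)] If $x\sqsubseteq p$ and $y\sqsubseteq p$, then $x$ and $y$ overlap.
\end{enumerate}
In the next proposition, the implication (ii)$\Rightarrow$(i) and formula \eqref{eq:pc} are \cite[Proposition~3.1]{JR26}. The last assertion extends \cite[Theorem~5.5]{JR26}.

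\begin{proposition}\label{prop:pc}
For a reflexive relation $R$, the following are equivalent:
\begin{enumerate}[label={\rm (\roman*)}]
\item $\DM$ is pseudocomplemented;
\item $L$ is pseudocomplemented;
\item {\rm (Pc)} holds.
\end{enumerate}
In this case,
\begin{equation}\label{eq:pc}
\pr{B}{C}^*=\pr{B^*}{B^{*\dagger}},\qquad B^{*\dagger}=\bigcup\{\J{y}\mid\J{y}\wedge B\neq\emptyset\},
\end{equation}
and $\DM$ satisfies the Stone identity if and only if {\rm (St1)} holds.
\end{proposition}

\begin{proof}
Two elements of $\DM$ have meet $0$ exactly when their first coordinates have meet $\emptyset$. The description of $\pr{B}{B^\dagger}$ in Section~\ref{sec:prelim} therefore gives (i)$\Leftrightarrow$(ii) and \eqref{eq:pc}.

(ii)$\Rightarrow$(iii): Take $u\in\J{x}\setminus(\J{x})^*$. If $y\in R(u)$, then $\J{y}\nsubseteq(\J{x})^*$, so $y$ overlaps $x$.

(iii)$\Rightarrow$(ii): For $B\in L$, let $E$ be the union of all $\J{y}$ with $\J{y}\wedge B=\emptyset$. It suffices to show that $B\wedge E=\emptyset$. Suppose that $\J{x}\subseteq B\cap E$, and choose $u$ by (Pc). Since $u\in E$, some $y\in R(u)$ satisfies $\J{y}\wedge B=\emptyset$. But $y$ overlaps $x$, a contradiction.

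The Stone identity holds at $\pr{B}{C}$ if and only if $B^{*\dagger}\wedge B^{**\dagger}=\emptyset$. This implies that each $\J{p}$ is included in $B^*$ or in $B^{**}$. The converse also holds, because then $B^{*\dagger}\subseteq B^{**}$ and $B^{**\dagger}\subseteq B^*$. Now $\J{p}$ is included in neither set exactly when there are $x,y\sqsubseteq p$ with $\J{x}\subseteq B$ and $\J{y}\subseteq B^*$. Such points violate (St1). Conversely, a violation of (St1) has this form with $B=\J{x}$.
\end{proof}

Borrowing a term from the theory of forcing, we call a point $x$ \emph{separative} if for every $u\in\J{x}$ there is $z\sqsubseteq x$ such that $u\in\J{z'}$ for all $z'\sqsubseteq z$.

\begin{lemma}\label{lem:sep}
Assume {\rm (Pc)}, and let $E\in L$. All points of $E^\Down$ are separative if and only if $E\wedge B^{**}\subseteq B$ for every $B\in L$.
\end{lemma}

\begin{proof}
Suppose that the points of $E^\Down$ are separative, and let $u\in\J{x}\subseteq E\wedge B^{**}$. Choose $z$ as in the definition. Since $\J{z}\subseteq B^{**}$, there is $z'\sqsubseteq z$ with $\J{z'}\subseteq B$. Hence $u\in B$.

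Conversely, let $u\in\J{x}\subseteq E$, and put $B:=R(u)^{c\UP}$. As $u\notin B$, the assumption gives $\J{x}\nsubseteq B^{**}$. So there is $z\sqsubseteq x$ with $\J{z}\subseteq B^*$. For $z'\sqsubseteq z$ we have $\J{z'}\nsubseteq B$, and therefore $z'\in R(u)$.
\end{proof}

A pseudocomplemented $\DM$ has the dual pseudocomplement $a^+={\sim}(({\sim}a)^*)$. It is \emph{regular} if $a^*=b^*$ and $a^+=b^+$ together imply $a=b$. The following theorem removes complete distributivity and spatiality from \cite[Theorem~4.3]{JR26}. Note that (i) does not assume distributivity.

\begin{theorem}\label{thm:regular}
For a reflexive relation $R$, the following are equivalent:
\begin{enumerate}[label={\rm (\roman*)}]
\item $\DM$ is pseudocomplemented and regular;
\item $L$ is a Boolean lattice;
\item {\rm (Pc)} holds and every point is separative;
\item $\RS=\DM$, and this is a regular pseudocomplemented Kleene algebra.
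\end{enumerate}
\end{theorem}

\begin{proof}
In a pseudocomplemented lattice, the elements $B=B^{**}$ form a Boolean lattice in the induced order \cite{Frink}. So $L$ is Boolean exactly when it is pseudocomplemented and $B=B^{**}$ throughout. Proposition~\ref{prop:pc} and Lemma~\ref{lem:sep} with $E=U$ give (ii)$\Leftrightarrow$(iii).

(i)$\Rightarrow$(ii): Let $B\in L$, $C:=(B\cap\Si)^c$ and $C':=(B^{**}\cap\Si)^c$. By (S1) and (S3), $\pr{B}{C}$ and $\pr{B^{**}}{C'}$ belong to $\DM$. They have the same pseudocomplement. We show that $C^*=(C')^*$. Their dual pseudocomplements then agree as well, and $B=B^{**}$ follows.

Since $C'\subseteq C$, it is enough to find, for each $z\in C$, some $z'\sqsubseteq z$ in $C'$. We may assume that $z\notin C'$. Then $z$ is a singleton in $B^{**}\setminus B$. Hence there is $z'\sqsubseteq z$ with $\J{z'}\subseteq B$. As $z'\ne z$, (S2) gives $z'\in N\subseteq C'$.

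(ii)$\Rightarrow$(iv): The lattice $\DM$ is distributive and pseudocomplemented, and it equals $\RS$ by Theorem~\ref{thm:complete}. The two pseudocomplements of $\pr{B}{C}$ determine $B^*$ and $C^*$, and hence $B$ and $C$. Finally, (iv)$\Rightarrow$(i) is trivial.
\end{proof}

\begin{example}
Let $U$ be the set of finite binary words, and let $x\,R\,y$ if one of $x,y$ is a prefix of the other. Then $x\sqsubseteq y$ means that $y$ is a prefix of $x$. Condition (Pc) holds with $u=x$. Every point $x$ is separative: given $u$, take for $z$ the longer of $u$ and $x$. So $\RS$ is a regular pseudocomplemented Kleene algebra. Here $L$ has no atoms, and \cite[Theorem~4.3]{JR26} does not apply.
\end{example}

\section{Relations induced by constraint systems}\label{sec:construction}

By Proposition~\ref{prop:pc}, distributivity is the only part of the definition of a Stone algebra that remains to be translated. We now encode arbitrary problems with finite constraints into this property.

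\begin{definition}
A \emph{constraint system} on an infinite set $W$ is a nonempty set $P$ of functions with finite domains included in $W$, closed under taking restrictions. A \emph{solution} is a function on $W$ all of whose finite restrictions lie in $P$. We write $p\perp q$ if $p,q\in P$ disagree at some common argument.
\end{definition}

Fix such a system, and let $\Fin(W)$ be the set of finite subsets of $W$. For each $p\in P$, take a \emph{positive letter} $p^+$ and a \emph{negative letter} $p^-$. A finite, possibly empty, string is \emph{positive} or \emph{negative} if all its letters are. A \emph{word} is an element of $W$, its \emph{root}, followed by a finite string of letters. Let $\Omega$ be the set of words. We write $s\prec t$ if
\[
s=z\,q^-w\quad\text{and}\quad t=z\,p^+w',
\]
where $z$ is a word, $w$ is negative, $w'$ is positive, and $p\perp q$. For $s\in\Omega$ and $F\in\Fin(W)$, define
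\begin{align*}
\Gamma^+(s,F)&:=\{s\}\cup\{s\,p^+w\mid F\subseteq\dom p,\ w\text{ positive}\}\cup\{t\mid s\prec t\},\\
\Gamma^-(s,F)&:=\{s\}\cup\{s\,q^-w\mid F\subseteq\dom q,\ w\text{ negative}\}\cup\{t\mid t\prec s\}.
\end{align*}
A member of $\Gamma^+(s,F)$ other than $s$ ends in a positive letter, and it stays in $\Gamma^+(s,F)$ when positive letters are appended. The dual statement holds for $\Gamma^-$. Therefore, for either sign,
\begin{equation}\label{eq:base}
t\in\Gamma^\pm(s,F)\text{ and }F\subseteq F'\quad\text{imply}\quad\Gamma^\pm(t,F')\subseteq\Gamma^\pm(s,F).
\end{equation}

Let $U:=\Omega\times\Fin(W)\times\{0,1\}$. For $x=(s,F,i)$, we call $s$ the word of $x$ and put $\Gamma^\pm(x):=\Gamma^\pm(s,F)$. The reflexive relation $R=R_P$ on $U$ is defined by
\[
y\,R\,x\iff\Gamma^-(y)\cap\Gamma^+(x)\neq\emptyset.
\]
Comparing last letters, we see that a common element must be the word of $x$ or that of $y$. Thus, for $x=(s,F,i)$ and $y=(t,F',i')$, we have $y\,R\,x$ exactly in the following cases:
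\begin{enumerate}[label={\rm (R\arabic*)}]
\item $s=t$;
\item $t=s\,p^+w$, where $F\subseteq\dom p$ and $w$ is positive;
\item $s=t\,q^-w$, where $F'\subseteq\dom q$ and $w$ is negative;
\item $s\prec t$.
\end{enumerate}

The last coordinate gives each point a twin with the same neighbourhoods. Consequently, $R_P$ has no singletons. Also, $\RS(R_P)=\DMof{R_P}$, because $\pr{B}{C}$ is the rough set of the set consisting of $C^{\Down c}$ and one point from each pair of twins in $B^\Down\cap C^\Down$.

The next proof resembles the argument that the regular open sets of an extremally disconnected space are clopen, with two systems of neighbourhoods in place of one.

\begin{proposition}\label{prop:unsolvable}
If $P$ has no solution, then $L(R_P)$ is distributive.
\end{proposition}

\begin{proof}
For $B\in L(R_P)$, define
\[
O^+(B):=\bigcup\{\Gamma^+(x)\mid x\in B^\Down\}\quad\text{and}\quad O^-(B):=\bigcup\{\Gamma^-(y)\mid y\notin B\}.
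\]
By the definition of $R$ and \eqref{eq:basic}, these sets are disjoint, and
\begin{equation}\label{eq:meets}
y\in B\iff\Gamma^-(y)\cap O^+(B)\ne\emptyset,\qquad x\notin B^\Down\iff\Gamma^+(x)\cap O^-(B)\ne\emptyset.
\end{equation}
In particular, $O^+$ is injective. By \eqref{eq:base} and \eqref{eq:meets}, $s\in O^+(B)$ if and only if $(s,F,0)\in B^\Down$ for all sufficiently large $F$. Likewise, $s\in O^-(B)$ if and only if $(s,F,0)\notin B$ for all sufficiently large $F$. Hence
\[
O^+(B\wedge B')=O^+(B)\cap O^+(B')\quad\text{and}\quad O^-(B\cup B')=O^-(B)\cap O^-(B').
\]
It suffices to prove that $O^+(B)\cup O^-(B)=\Omega$, for then $O^+$ is a lattice embedding into $\wp(\Omega)$. Observe that \eqref{eq:base} and disjointness give
\begin{equation}\label{eq:noprec}
u\in O^+(B)\text{ and }t\in O^-(B)\quad\text{imply}\quad u\nprec t.
\end{equation}

Suppose that a word $s$ belongs to neither set. For every $F$, the point $(s,F,0)$ lies in $B\setminus B^\Down$. By \eqref{eq:meets}, we may choose
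\[
u_F\in\Gamma^-(s,F)\cap O^+(B)\quad\text{and}\quad t_F\in\Gamma^+(s,F)\cap O^-(B).
\]
Both differ from $s$. If $s\prec t_F$, then $s$ ends in a negative letter, so $u_F\nprec s$. Hence $u_F$ is $s$ followed by a negative string, and $u_F\prec t_F$, contrary to \eqref{eq:noprec}. Symmetrically, $u_F\prec s$ is impossible. Therefore,
\[
u_F=s\,q_F^-\,w_F\quad\text{and}\quad t_F=s\,p_F^+\,w'_F,
\]
where $F\subseteq\dom p_F\cap\dom q_F$, the string $w_F$ is negative, and $w'_F$ is positive.

By \eqref{eq:noprec}, every $p_F$ agrees with every $q_{F'}$ on their common domain. So all the functions $p_F$ defined at a given $r\in W$ take the value $q_{\{r\}}(r)$ there. Their union is thus a function $f$ on $W$, and $f|_F=p_F|_F\in P$ for each $F$. This makes $f$ a solution, a contradiction.
\end{proof}

Suppose next that $P$ has a solution $f$. A letter $p^\pm$ is \emph{correct} if $p$ is a restriction of $f$, and a word is \emph{correct} if all its letters are. Let $U^0$ be the set of points with a correct word. Divide the other points into $U^+$ and $U^-$ according to the sign of the first incorrect letter. Conditions (a)--(c) below are modelled on the forth and back conditions for bounded morphisms in modal logic.

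\begin{lemma}\label{lem:labels}
Let $f$ be a solution of $P$, and let $Q$ be a reflexive relation on a set $V$ with $|V|\le|W|$. There are maps $\alpha,\beta\colon U\to V$ with $\beta(U^0)=V$ such that the following hold whenever $y\,R\,x$.
\begin{enumerate}[label={\rm (\alph*)}]
\item $\beta(y)\,Q\,\alpha(x)$.
\item If $x\in U^0$ and $\beta(y)\,Q\,v$, then there is $x'\in U^0$ with $y\,R\,x'$ and $\alpha(x')=v$.
\item If $y\in U^0$ and $v\,Q\,\alpha(x)$, then there is $y'\in U^0$ with $y'\,R\,x$ and $\beta(y')=v$.
\item If $x\in U^+$, then $y\in U^+$. If $x\in U^0$, then $y\notin U^-$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $c\colon\Fin(W)\to V$ such that, for every $v\in V$, each finite set has a finite superset $F$ with $c(F)=v$. This is done by a recursion of length $|W|$: there are $|W|$ requirements, and each finite set has $|W|$ finite supersets, so an unused one is always available.

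We define $\alpha$ and $\beta$ on words, and give each point the values of its word. On roots, let $\alpha=\beta$ be any map onto $V$. For a correct word $s$ and a finite restriction $p$ of $f$, put $v:=c(\dom p)$ and
\begin{align*}
\alpha(sp^+)&:=\alpha(s), & \beta(sp^+)&:=\begin{cases}v&\text{if }v\,Q\,\alpha(s),\\ \beta(s)&\text{otherwise,}\end{cases}\\
\beta(sp^-)&:=\beta(s), & \alpha(sp^-)&:=\begin{cases}v&\text{if }\beta(s)\,Q\,v,\\ \alpha(s)&\text{otherwise.}\end{cases}
\end{align*}
An incorrect word receives the values of its longest correct prefix. Then $\beta(s)\,Q\,\alpha(s)$ for every word $s$. Appending a positive letter never changes $\alpha$, and appending a negative letter never changes $\beta$. Let $x=(s,F,i)$ and $y=(t,F',i')$ satisfy $y\,R\,x$.

(a) It is enough to see that $\alpha(s)=\alpha(t)$ or $\beta(s)=\beta(t)$. This is clear in cases (R1)--(R3). In case (R4), write $s=z\,q^-w$ and $t=z\,p^+w'$ with $p\perp q$. Then $\beta(s)=\beta(z)$ and $\alpha(t)=\alpha(z)$. At least one of $q^-$ and $p^+$ is incorrect. In the first case $\alpha(s)=\alpha(z)$, and in the second $\beta(t)=\beta(z)$.

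(b) Suppose first that $t$ is correct. Choose $F''\supseteq F'$ with $c(F'')=v$, and put $q:=f|_{F''}$. By (R3), any point $x'$ with word $t\,q^-$ is as required.

If $t$ is incorrect, then (R2) or (R4) holds, because $s$ is correct. In both cases, $t$ is a correct word followed by a positive string. So
\begin{equation}\label{eq:incorrect}
t=z\,p^+w,\quad\text{where $z$ is correct, $p^+$ is incorrect and $w$ is positive.}
\end{equation}
In particular, $\beta(t)=\beta(z)$. Choose $F''\supseteq\dom p$ with $c(F'')=v$, and put $q:=f|_{F''}$. Then $p\perp q$, so $z\,q^-\prec t$, and $\alpha(z\,q^-)=v$. Any point with word $z\,q^-$ is as required.

(c) This is (b) with the two signs interchanged, $\alpha$ and $\beta$ interchanged, and $R$ and $Q$ inverted.

(d) The second claim follows from \eqref{eq:incorrect}. For the first, note that in each of (R1)--(R4), every prefix of $s$ ending in a positive letter is a prefix of $t$.
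\end{proof}

We can now state the properties of the construction.

\begin{theorem}\label{thm:construction}
Let $P$ be a constraint system on $W$.
\begin{enumerate}[label={\rm (\roman*)}]
\item If $P$ has no solution, then $\DMof{R_P}$ is a Kleene algebra.
\item If $P$ has a solution, then for every reflexive relation $Q$ on at most $|W|$ points, $\DMof{Q}$ is a homomorphic image of a subalgebra of $\DMof{R_P}$, with respect to $\vee,\wedge,{\sim},0,1$.
\item If $P$ has a solution, then every lattice with at most $|W|$ elements embeds in $L(R_P)$ and in $\DMof{R_P}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Claim (i) follows from Proposition~\ref{prop:unsolvable}. For the others, let $Q$, $V$, $\alpha$ and $\beta$ be as in Lemma~\ref{lem:labels}. Approximations of subsets of $V$ refer to $Q$.

(ii) Say that $B\in L(R_P)$ \emph{represents} $Z\in L(Q)$ if
\begin{enumerate}[label={\rm (\arabic*)}]
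\item $x\in U^0$ and $\alpha(x)\in Z^\Down$ imply $x\in B^\Down$, and
\item $y\in U^0\cap B$ implies $\beta(y)\in Z$.
\end{enumerate}
Clearly, $\emptyset$ represents $\emptyset$ and $U$ represents $V$. If $B$ represents $Z$, then
\begin{equation}\label{eq:rep}
y\,R\,x,\quad x\in U^0\quad\text{and}\quad\beta(y)\in Z\qquad\text{imply}\qquad y\in B.
\end{equation}
Indeed, $\beta(y)\,Q\,v$ for some $v\in Z^\Down$, and the point $x'$ given by (b) lies in $B^\Down$ by (1). Taking $x=y$ and using (2), we obtain $Z=\beta(U^0\cap B)$. So $B$ represents at most one set.

Let $B_1$ and $B_2$ represent $Z_1$ and $Z_2$. Then $B_1\cup B_2$ represents $Z_1\cup Z_2$. Condition (2) is clear. For (1), let $x\in U^0$ and $\alpha(x)\in(Z_1\cup Z_2)^\Down$. If $y\,R\,x$, then $\beta(y)\in Z_1\cup Z_2$ by (a), and $y\in B_1\cup B_2$ by \eqref{eq:rep}.

Also, $B_1\wedge B_2$ represents $Z_1\wedge Z_2$. Condition (1) follows from \eqref{eq:basic}. For (2), let $y\in U^0\cap(B_1\wedge B_2)$, and choose $x\in B_1^\Down\cap B_2^\Down$ with $y\,R\,x$. By (c), each $v$ with $v\,Q\,\alpha(x)$ equals $\beta(y')$ for some $y'\in U^0\cap B_1\cap B_2$, and hence lies in $Z_1\cap Z_2$. So $\alpha(x)\in(Z_1\cap Z_2)^\Down$, and (a) gives $\beta(y)\in Z_1\wedge Z_2$.

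Consider the elements $\pr{B}{C}$ of $\DMof{R_P}$ for which there is $\pr{Z_1}{Z_2}\in\DMof{Q}$ such that $B$ represents $Z_1$ and $C$ represents $Z_2$. By the above, they form a subalgebra, on which $\pr{B}{C}\mapsto\pr{Z_1}{Z_2}$ is a homomorphism. To see that it is onto, put
\[
\overline{Z}:=\{x\in U\mid\alpha(x)\in Z^\Down\}^\UP.
\]
By (a), $\overline{Z}$ represents $Z$. If $Z_1^\Down\cup Z_2^\Down=V$, then $(\overline{Z_1})^\Down\cup(\overline{Z_2})^\Down=U$. Since $R_P$ has no singletons, $\pr{\overline{Z_1}}{\overline{Z_2}}$ belongs to $\DMof{R_P}$.

(iii) For $Z\in L(Q)$, put $e(Z):=U^+\cup\{y\in U^0\mid\beta(y)\in Z\}$. By (a), (c) and (d),
\[
e(Z)^\Down=U^+\cup\{x\in U^0\mid\alpha(x)\in Z^\Down\}.
\]
Reflexivity and (b) with $x=y$ now give $e(Z)^{\Down\UP}=e(Z)$, so $e(Z)\in L(R_P)$. The map $e$ is injective because $\beta(U^0)=V$, and it preserves binary unions. It preserves binary meets by the displayed formula and \eqref{eq:basic}. Thus $L(Q)$ embeds in $L(R_P)$, which embeds in $\DMof{R_P}$ by $B\mapsto\pr{B}{U}$.

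It remains to recall a standard representation of a lattice $M$ with $2\le|M|\le|W|$. Let $V:=\{(a,b)\in M^2\mid a\nleq b\}$, and let $(a,b)\,Q\,(a',b')$ if $a'\nleq b$. This relation is reflexive. Put $Z_m:=\{(a,b)\in V\mid m\nleq b\}$ for $m\in M$. Then $\J{(a,b)}=Z_a$, and $Z_m=\emptyset$ if $m$ is a least element, so each $Z_m$ lies in $L(Q)$. We have $Z_{m\vee m'}=Z_m\cup Z_{m'}$, and $Z_a\subseteq Z_m$ if and only if $a\le m$. Hence $Z_m^\Down=\{(a,b)\in V\mid a\le m\}$, and $m\mapsto Z_m$ is a lattice embedding by \eqref{eq:basic}.
\end{proof}

To obtain Stone algebras, we add two points. Let $\widehat{U}:=U\cup I$, where $I$ is a two-element set disjoint from $U$. Define $\widehat{R}_P(x):=R_P(x)$ for $x\in U$ and $\widehat{R}_P(x):=\widehat{U}$ for $x\in I$. The new points are twins, so again there are no singletons and $\RS=\DM$. We regard $\mathbf{5}$ as a pseudocomplemented Kleene algebra.

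\begin{corollary}\label{cor:hat}
The lattice $\DMof{\widehat{R}_P}$ is pseudocomplemented and satisfies the Stone identity. If $P$ has no solution, it is a Stone algebra, and it embeds in a power of $\mathbf{5}$ as a pseudocomplemented Kleene algebra. If $P$ has a solution, it contains a copy of every lattice with at most $|W|$ elements.
\end{corollary}

\begin{proof}
The nonempty members of $L(\widehat{R}_P)$ are the sets $B\cup I$ with $B\in L(R_P)$. Here $(B\cup I)^\Down=B^\Down\cup I$, where $B^\Down$ refers to $R_P$. By \eqref{eq:DM}, $\DMof{\widehat{R}_P}$ is obtained from $\DMof{R_P}$ by adding a new least and a new greatest element. So each nonzero element has pseudocomplement $0$. Every homomorphism $\DMof{R_P}\to\mathbf{3}$ extends, by adding new bounds on both sides, to a homomorphism $\DMof{\widehat{R}_P}\to\mathbf{5}$ preserving pseudocomplements. The claims follow from Theorem~\ref{thm:construction} and Kalman's theorem.
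\end{proof}

\section{Kleene algebra}\label{sec:Kleene}

For an infinite cardinal $\kappa$, the logic $\mathcal{L}_{\infty\kappa}$ allows conjunctions and disjunctions of arbitrary sets of formulas, and quantification over fewer than $\kappa$ variables at a time. The union of these logics is $\mathcal{L}_{\infty\infty}$. We call a class of reflexive relations \emph{definable} if it is the class of models $(U,R)$ of a sentence of $\mathcal{L}_{\infty\infty}$. Every class axiomatised by a set of first-order sentences is definable.

We use the back-and-forth criterion \cite{Dickmann}. Two structures satisfy the same sentences of $\mathcal{L}_{\infty\kappa}$ if there is a nonempty family of partial isomorphisms between them with the following property: each member extends, within the family, so as to include any given set of fewer than $\kappa$ elements in its domain, and likewise in its range.

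The reflexive relations on $\omega$ form a closed subspace of $2^{\omega\times\omega}$. We say that a class is \emph{complete coanalytic on $\omega$} if its members with universe $\omega$ form a complete coanalytic set. Such a set is not Borel. To prove that a coanalytic set is complete, it suffices to reduce to it, by a continuous map, the set of trees on $\omega$ without infinite branches \cite[Sections~27 and~32]{Kechris}.

\begin{proposition}\label{prop:undefinable}
Let $\mathcal{K}$ be a class of reflexive relations closed under isomorphism, and let $\lambda$ be an infinite cardinal. Suppose that for every constraint system $P$ with $|W|\ge\lambda$,
\[
R_P\in\mathcal{K}\iff P\text{ has no solution}.
\]
Then $\mathcal{K}$ is not definable. If $\lambda=\aleph_0$ and $\mathcal{K}$ is coanalytic on $\omega$, then it is complete coanalytic on $\omega$. The same holds with $\widehat{R}_P$ in place of $R_P$.
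\end{proposition}

\begin{proof}
Let $\kappa\ge\lambda$. Let $P_1$ consist of the finite partial injections from $\kappa^+$ to $\kappa$, and $P_2$ of those from $\kappa$ to $\kappa$. Only $P_2$ has a solution, so it suffices to show that $R_{P_1}$ and $R_{P_2}$ satisfy the same sentences of $\mathcal{L}_{\infty\kappa}$.

A point $(s,F,i)$ mentions finitely many arguments: the root of $s$, the elements of $F$, and the elements of the domains of the letters of $s$. It also mentions finitely many values. Let $g$ be a partial injection from $\kappa^+$ to $\kappa$, and $h$ a partial injection from $\kappa$ to $\kappa$, both of size less than $\kappa$. Rename arguments by $g$ and values by $h$. This is a bijection from the points of the first structure that mention only elements of the respective domains onto the points of the second that mention only elements of the respective ranges. It preserves and reflects (R1)--(R4), so it is a partial isomorphism. A set of fewer than $\kappa$ points of either structure mentions fewer than $\kappa$ arguments and values, and $g$ and $h$ can be extended to cover them. The back-and-forth criterion applies.

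Now let $T$ be a nonempty tree on $\omega$. Let $P_T$ consist of the finite partial functions $p$ from $\omega$ to $\omega$ such that $(p(0),\dots,p(n-1))\in T$ whenever $\{0,\dots,n-1\}\subseteq\dom p$. Its solutions are the infinite branches of $T$. By (R1)--(R4), $R_{P_T}$ is the restriction of one fixed countable relation, that of the full tree, to an infinite subset. Whether a given point belongs to this subset depends on finitely many nodes. Listing the subset in the order of a fixed enumeration therefore gives a copy of $R_{P_T}$ on $\omega$ that depends continuously on $T$. This is the required reduction.

For $\widehat{R}_P$, both arguments apply with the two added points kept fixed.
\end{proof}

\begin{corollary}\label{cor:lattices}
Let $\mathcal{C}$ be a class of lattices, closed under isomorphism and sublattices, that contains all distributive lattices but not all lattices. Then neither the class of reflexive relations with $\DM\in\mathcal{C}$ nor the class of those with $L\in\mathcal{C}$ is definable.
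\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:construction} and Proposition~\ref{prop:undefinable}, with $\lambda$ at least the size of some lattice outside $\mathcal{C}$.
\end{proof}

The corollary covers distributivity, modularity and semidistributivity, for instance. The lattice $L$ is isomorphic to the concept lattice of the context in which an object $x\in U$ has an attribute $y\in U$ when $(y,x)\notin R$. So these properties of concept lattices cannot be expressed by sentences of $\mathcal{L}_{\infty\infty}$ about contexts either.

For a set $\Sigma$ of identities in $\vee,\wedge,{\sim},0,1$, let $\Rel(\Sigma)$ be the class of reflexive relations for which $\DM$ satisfies $\Sigma$.

\begin{theorem}\label{thm:identities}
Let $\Sigma$ be a set of identities in $\vee,\wedge,{\sim},0,1$. Exactly one of the following holds.
\begin{enumerate}[label={\rm (\roman*)}]
\item $\Rel(\Sigma)$ contains all reflexive relations.
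\item $\Sigma$ fails in $\mathbf{3}$, and $\Rel(\Sigma)$ is empty or consists of the equality relations.
\item $\Rel(\Sigma)$ is not definable, and it is complete coanalytic on $\omega$.
\end{enumerate}
For finite $\Sigma$, it is decidable which case occurs. The class of reflexive relations for which $\DM$ is a Kleene algebra falls under {\rm (iii)}.
\end{theorem}

\begin{proof}
Suppose that $\Sigma$ fails in $\mathbf{3}$. If $R$ is not equality, then $N\neq\emptyset$, and $b:=\pr{N}{U}$ satisfies $0<b\le{\sim}b<1$. These elements form a subalgebra that maps onto $\mathbf{3}$, so $R\notin\Rel(\Sigma)$. If $R$ is equality, then $\DM\cong\mathbf{2}^U$, which satisfies $\Sigma$ exactly when $\mathbf{2}$ does. Hence (ii) holds.

Given an identity, introduce two unary predicates for each of its subterms. By Section~\ref{sec:prelim}, a first-order sentence with two variables and equality expresses that $R$ is reflexive, that these predicates are the coordinates of the values of the subterms in $\DM$, and that the two sides differ. It follows that $\Rel(\Sigma)$ is coanalytic on $\omega$. By M.~Mortimer \cite{Mortimer}, a satisfiable sentence with two variables has a finite model, and satisfiability of such sentences is decidable. So (i) is decidable for finite $\Sigma$, as is failure in $\mathbf{3}$.

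Finally, suppose that $\Sigma$ holds in $\mathbf{3}$ and that (i) fails. Then $\Sigma$ holds in all Kleene algebras, and it fails in $\DMof{Q}$ for some finite $Q$. By Theorem~\ref{thm:construction}, $R_P\in\Rel(\Sigma)$ if and only if $P$ has no solution. Proposition~\ref{prop:undefinable} gives (iii). This applies to the distributive law by Theorem~\ref{thm:construction}(iii).
\end{proof}

\begin{remark}
For Kleene algebras, undefinability requires relations that are neither transitive nor symmetric. A quasiorder always gives a distributive lattice \cite{JRV}. If $R$ is symmetric, then $B^{c\UP}$ is a complement of $B$ in $L$, because it includes $B^c$ and is disjoint from $B^\Down$. So $L$ is distributive if and only if it is Boolean, and Theorem~\ref{thm:regular} supplies a first-order condition.
\end{remark}

\section{Stone algebra and the five-element chain}\label{sec:Stone}

For a variety $\mathcal{V}$ of pseudocomplemented Kleene algebras, let $\Rel(\mathcal{V})$ be the class of reflexive relations for which $\DM$ is pseudocomplemented and belongs to $\mathcal{V}$. Corollary~\ref{cor:hat} will settle the case $\mathbf{5}\in\mathcal{V}$. For the other case, we use the following first-order condition.
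\begin{enumerate}[leftmargin=3.5em]
\item[(Sep)] Every point that is not a singleton is separative.
\end{enumerate}

\begin{lemma}\label{lem:five}
Let $R$ be a reflexive relation.
\begin{enumerate}[label={\rm (\roman*)}]
\item If {\rm (Pc)} and {\rm (Sep)} hold, then $\DM$ is a pseudocomplemented Kleene algebra.
\item If $\DM$ is a pseudocomplemented Kleene algebra and {\rm (Sep)} fails, then the variety generated by $\DM$ contains $\mathbf{5}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We show that $L$ is distributive. Let $u\in\J{x}\subseteq B\wedge(B_1\cup B_2)$. We need $u\in B\wedge B_i$ for some $i$. If $x$ is a singleton, this follows from (S1). Otherwise, choose $z\sqsubseteq x$ for $u$ by separativity, and then $v\in\J{z}$ by (Pc). We have $v\in B_i$ for some $i$, so $\J{y}\subseteq B_i$ for some $y\in R(v)$. As $y$ overlaps $z$, there is $z'\sqsubseteq y,z$. Now $u\in\J{z'}\subseteq B\wedge B_i$.

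(ii) By Lemma~\ref{lem:sep}, $N\wedge B^{**}\nsubseteq B$ for some $B\in L$. Put $E:=N\wedge(B\cup B^*)$. Distributivity gives $E\ne N$. Since $(B\cup B^*)^*=\emptyset$, we have $E^*=N^*$, and in particular $E\neq\emptyset$.

Each $\J{x}$ is included in $N^*$ or in $N^{**}$. Indeed, if $\J{x}\nsubseteq N^{**}$, then $\J{z}\subseteq N^*$ for some $z\sqsubseteq x$. By (S3), $z$ is a singleton, so $z=x$ by (S2). It follows that $e:=\pr{N^{**}}{N^*}$ belongs to $\DM$, and $e\wedge{\sim}e=0$. Therefore, $\rho\mapsto\rho\wedge e$ is a homomorphism onto the interval $[0,e]$, equipped with the negation $\rho':={\sim}\rho\wedge e$ and the pseudocomplement $\rho^*\wedge e$.

Let $a:=\pr{E}{U}$ and $b:=\pr{N}{U}$. Then
\[
0<a<b\le b'<a'<e,
\]
and $a^*\wedge e=0$ because $E^*=N^*$. So this chain is a subalgebra of $[0,e]$. Identifying $b$ and $b'$ maps it onto $\mathbf{5}$.
\end{proof}

The overlap relation makes $U$ a graph, and \emph{components} and \emph{distances} refer to this graph. For $m\ge2$, consider the following condition.
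\begin{enumerate}[leftmargin=3.5em]
\item[($\mathrm{F}_m$)] No component contains $m$ pairwise non-overlapping points.
\end{enumerate}
The alternate points of a shortest path of length $2m-2$ form such a set. Hence ($\mathrm{F}_m$) is equivalent to the first-order statement that no $m$ pairwise non-overlapping points lie within distance $2m$ of a single point. Under ($\mathrm{F}_m$), components have diameter less than $2m$, so lying in the same component is first-order definable.

\begin{lemma}\label{lem:width}
Let $\DM$ be a pseudocomplemented Kleene algebra whose subdirectly irreducible quotients have at most $m$ elements. Then {\rm ($\mathrm{F}_m$)} holds.
\end{lemma}

\begin{proof}
Consider the term $d(\rho):={\sim}(\rho^*)$, which satisfies $d(0)=0$. By \eqref{eq:pc}, if the first coordinate of $\rho$ includes $\J{y}$, then that of $d(\rho)$ includes $\J{y'}$ for every $y'$ overlapping $y$.

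Suppose that $y_1,\dots,y_m$ are pairwise non-overlapping points of one component. Choose $\rho_i$ with first coordinate $\J{y_i}$. For large $k$, the first coordinate of every $d^k(\rho_i)$ includes $\J{y_1}$, so $\sigma:=\bigwedge_i d^k(\rho_i)\neq0$. On the other hand, $\rho_i\wedge\rho_j=0$ for $i\ne j$. In a quotient with at most $m$ elements, some $\rho_i$ must therefore become $0$, and so does $\sigma$. This is impossible, because the subdirectly irreducible quotients separate points.
\end{proof}

\begin{lemma}\label{lem:types}
Let $\mathcal{V}$ be a variety of pseudocomplemented Kleene algebras, and let $m\ge 2$. Among the reflexive relations satisfying {\rm (Pc)}, {\rm (Sep)} and {\rm ($\mathrm{F}_m$)}, membership in $\Rel(\mathcal{V})$ is expressed by a first-order sentence.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:five}, $L$ is distributive. Let $\mathcal{A}$ be the set of atoms of $L$ included in $N$. For $B\in L$, let $a(B)$ be the set of members of $\mathcal{A}$ included in $B$, and write $a(x)$ for $a(\J{x})$. The map $a$ preserves meets. It also preserves arbitrary joins, because a member of $L$ that does not include a given atom lies below the pseudocomplement of that atom.

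Let $x\in N$. Lemma~\ref{lem:sep}, applied to $B\cup B^*$, gives $\J{x}\subseteq B\cup B^*$ for every $B\in L$. So the interval $[\emptyset,\J{x}]$ is Boolean. It is finite by ($\mathrm{F}_m$), and hence $\J{x}=\bigcup a(x)$. Consequently,
\[
B^\Down=(B\cap\Si)\cup\{x\in N\mid a(x)\subseteq a(B)\},
\]
and $B$ is determined by $B\cap\Si$ and $a(B)$. Conversely, let $Y\subseteq\Si$ and $E\subseteq\mathcal{A}$ satisfy $a(s)\subseteq E$ for all $s\in Y$. Then $B:=Y^\UP\cup\bigcup E$ has $B\cap\Si=Y$ and $a(B)=E$.

By \eqref{eq:DM}, the map $\pr{B}{C}\mapsto(B\cap\Si,a(B),a(C))$ thus identifies $\DM$ with the set of triples $(Y,E,E')$, where $Y\subseteq\Si$ and $E,E'\subseteq\mathcal{A}$, such that
\[
a(s)\subseteq E\ \ (s\in Y),\qquad a(s)\subseteq E'\ \ (s\in\Si\setminus Y),\qquad a(x)\subseteq E\text{ or }a(x)\subseteq E'\ \ (x\in N).
\]
Joins are computed coordinatewise by $(\cup,\cup,\cap)$ and meets by $(\cap,\cap,\cup)$. The negation is ${\sim}(Y,E,E')=(\Si\setminus Y,E',E)$. By (S2), $\J{x}\wedge B\ne\emptyset$ if and only if $x\in B\cap\Si$ or $a(x)\cap a(B)\neq\emptyset$. Hence \eqref{eq:pc} becomes
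\[
(Y,E,E')^*=\Big(\{s\in\Si\setminus Y\mid a(s)\cap E=\emptyset\},\ \mathcal{A}\setminus E,\ \bigcup\{a(x)\mid x\in U,\ a(x)\cap E\neq\emptyset\}\Big).
\]

Points in different components have disjoint sets $a(x)$. So $\DM$ is the direct product of algebras $K_\Delta$, one for each component $\Delta$, given by the same formulas with the points of $\Delta$ and the atoms $\mathcal{A}_\Delta:=\bigcup_{x\in\Delta}a(x)$. The \emph{type} of $\Delta$ is the isomorphism type of
\[
\big(\mathcal{A}_\Delta,\ \{a(x)\mid x\in\Delta\cap N\},\ \{a(s)\mid s\in\Delta\cap\Si\}\big).
\]
Since $|\mathcal{A}_\Delta|<m$, there are finitely many types.

Choose one singleton of $\Delta$ for each value of $a(s)$, and let $K_\Delta^0$ be the algebra given by the same formulas when only these singletons are kept. Up to isomorphism, it depends only on the type. The formulas show that restricting $Y$ to the chosen singletons is a homomorphism $K_\Delta\to K_\Delta^0$. It is onto, since $Y$ can be extended by treating singletons with equal $a(s)$ alike. As the choice varies, these homomorphisms separate the elements of $K_\Delta$. Therefore, $K_\Delta\in\mathcal{V}$ if and only if $K_\Delta^0\in\mathcal{V}$.

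We conclude that $R\in\Rel(\mathcal{V})$ exactly when the type of every component belongs to a fixed finite list. The members of $\mathcal{A}_\Delta$ are the sets $\J{z}$ for the $\sqsubseteq$-minimal points $z\in\Delta\cap N$, and $\J{z}\in a(x)$ means $z\sqsubseteq x$. So the statement that the component of a point has a given type is first-order.
\end{proof}

\begin{theorem}\label{thm:dichotomy}
Let $\mathcal{V}$ be a variety of pseudocomplemented Kleene algebras.
\begin{enumerate}[label={\rm (\roman*)}]
\item If $\mathbf{5}\in\mathcal{V}$, then $\Rel(\mathcal{V})$ is not definable, and it is complete coanalytic on $\omega$.
\item If $\mathbf{5}\notin\mathcal{V}$ and $\mathcal{V}$ is generated by a finite algebra, then $\Rel(\mathcal{V})$ is defined by a single first-order sentence.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Corollary~\ref{cor:hat}, $\widehat{R}_P\in\Rel(\mathcal{V})$ if and only if $P$ has no solution. Membership in $\Rel(\mathcal{V})$ means (Pc) together with countably many identities. Each identity says that all tuples of subsets of $U$ satisfy a first-order condition, so $\Rel(\mathcal{V})$ is coanalytic on $\omega$. Proposition~\ref{prop:undefinable} applies.

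(ii) Let $\mathcal{V}$ be generated by an algebra with at most $m$ elements, where $m\ge2$. By J\'onsson's lemma \cite{Jonsson}, its subdirectly irreducible members have at most $m$ elements. By Proposition~\ref{prop:pc} and Lemmas~\ref{lem:five} and~\ref{lem:width}, every member of $\Rel(\mathcal{V})$ satisfies (Pc), (Sep) and ($\mathrm{F}_m$). These conditions, reflexivity and the sentence of Lemma~\ref{lem:types} together define $\Rel(\mathcal{V})$.
\end{proof}

Since $\mathbf{5}$ satisfies the Stone identity, we obtain the following corollary.

\begin{corollary}\label{cor:Stone}
The class of reflexive relations for which $\DM$ is a Stone algebra is not definable, and it is complete coanalytic on $\omega$. The same holds for pseudocomplemented Kleene algebras.
\end{corollary}

The relations $R_P$ and $\widehat{R}_P$ satisfy $\RS=\DM$. Hence the reflexive relations for which $\RS$ itself is a Kleene algebra, or a Stone algebra, do not form a definable class either.

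\begin{example}
The varieties generated by the chains $\mathbf{2}$, $\mathbf{3}$, $\mathbf{4}$ and $\mathbf{5}$ all consist of Stone algebras. The algebra $\mathbf{5}$ is subdirectly irreducible, so by J\'onsson's lemma it lies in none of the first three. These three therefore have first-order characterisations, and the fourth has no characterisation in $\mathcal{L}_{\infty\infty}$.

As a further illustration, let $P$ consist of the finite partial injections from $\mathbb{R}$ to $\omega_1$. By Corollary~\ref{cor:hat}, the rough sets of $\widehat{R}_P$ form a Stone algebra if and only if the continuum hypothesis fails.
\end{example}

\section*{Concluding remarks and future work}

The assumption of complete distributivity and spatiality plays two different roles in \cite{JR26}. For regularity, it can be removed, and a first-order characterisation remains. For Stone algebras, some additional assumption is unavoidable if the answer is to be a sentence of $\mathcal{L}_{\infty\infty}$: pseudocomplementation and the Stone identity are first-order properties of the relation, but distributivity is undefinable even in their presence.

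Theorem~\ref{thm:dichotomy} does not classify the varieties that omit $\mathbf{5}$ and are not finitely generated. By Lemma~\ref{lem:five}, their relations all lie in a first-order class on which $\DM$ is distributive, so any obstruction there must have a different source. We also leave open the analogue of Theorem~\ref{thm:identities} for tolerances, where the distributive law does have a first-order characterisation.

\end{document}
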